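# Exact Minimax Error and the Value of Unlabeled Data in Gaussian Classification with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-class Gaussian model is the standard setting for asking how much an unlabeled point is worth. In high dimensions the exact answer has been known only when the learner is given the covariance matrix. In this paper, we derive the limiting minimax error when the means and the common covariance are all unknown, and the numbers of labeled and unlabeled points are proportional to the dimension. The limit is determined by an explicit function of one variable and is attained by an affine-invariant rule with no tuning parameter. The formula gives the value of an unlabeled point relative to a labeled one in closed form. It also shows that, unlike with known covariance, the optimal error can drop discontinuously as unlabeled data are added. Finally, we give a polynomial-time algorithm and show that, for any positive number of labels per dimension, it approaches the minimax error with linearly many unlabeled points.

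## 1 Introduction

Labels are usually expensive and unlabeled data are usually cheap, so the relative value of the two is a basic question of semi-supervised learning. Much of the theory concerns two Gaussian classes with a common covariance matrix. O'Neill (1978) and Ganesalingam and McLachlan (1978) computed the efficiency of unlabeled data in this model when the dimension is fixed. Lelarge and Miolane (2019) found the exact limit of the optimal error when the dimension is proportional to the sample size and the covariance is a known multiple of the identity.

Knowing the covariance changes the problem substantially. When it is known, the classes are separated along the direction of largest variance, so the second moments of unlabeled data reveal the classifier. When it is unknown, every direction is compatible with those second moments. Unlabeled data then help in two other ways: they reveal the geometry in which the labels should be read, and they are non-Gaussian along the discriminant direction. To our knowledge, the optimal error in this setting has not been determined for any positive proportions of labeled and unlabeled data.

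In this paper, we determine it. **Theoretical contributions:** we give an analytic expression for the limiting minimax error, with a lower bound that holds for every learner. From it we obtain the exchange rate between labeled and unlabeled points and prove a discontinuous phase transition. **Algorithmic contributions:** we give a parameter-free rule that attains the limit, and a polynomial-time iteration whose error we compute exactly.

**Related works** The relative value of labeled and unlabeled samples was also studied by Ratsaby and Venkatesh (1995) and Castelli and Cover (1996). Ţifrea et al. (2023) obtained semi-supervised minimax rates for identity covariance. The closest work to ours is Lelarge and Miolane (2019), whose limit varies continuously with the sample sizes.

For unknown covariance, earlier high-dimensional results concern fully labeled or fully unlabeled data. With labeled data, the limiting error of Fisher's rule is classical (Deev, 1970; Raudys, 1972; Wang and Jiang, 2018), and Cai and Zhang (2019) found minimax rates under sparsity. Without labels, Davis et al. (2021) showed that a Max-Cut program clusters at the optimal rate from nearly linearly many samples. Their efficient method needs quadratically many, and they gave evidence that this is necessary.

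Our proofs build on several known ideas. The least favorable prior comes from the admissibility argument of Kiefer and Schwartz (1965). Under it, the data follow a hidden-direction model of the kind solved with the replica method by Reimann and Van den Broeck (1996). We analyze this model rigorously by reducing it to a theorem of Barbier et al. (2019), from whom we also take the use of side information to identify the error. Converting a cumulative log-loss bound into a prediction bound by averaging over sample sizes goes back to Barron (1987). Our iteration is a form of orthogonal approximate message passing (Ma and Ping, 2017), analyzed by the conditioning method of Bolthausen (2014) and Takeuchi (2020).

## 2 Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent, with $Y_i$ uniform on $\{\pm1\}$ and $X_i\mid Y_i\sim\mathcal N(\mu_{Y_i},\Sigma)$ in $\mathbb R^d$. We write $X$ for the $N\times d$ input matrix and $Y$ for the label vector. The learner observes $X$ and $Y_{\le n}=(Y_1,\dots,Y_n)$ and predicts $Y_N$. Thus $n$ points are labeled and $m=N-n$ points, including the test point, are unlabeled.

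For $a>0$, let $\Theta_a$ be the set of all $(\mu_+,\mu_-,\Sigma)$ with $\Sigma\succ0$ and
$$\tfrac14(\mu_+-\mu_-)^T\Sigma^{-1}(\mu_+-\mu_-)=a .$$
If the parameters are known, the best error is $\Phi(-\sqrt a)$, where $\Phi$ is the standard normal distribution function. The minimax error is
$$\mathcal R_N=\inf_{\hat Y}\ \sup_{\Theta_a}\ \mathbb P(\hat Y\ne Y_N),$$
where the infimum is over all rules, possibly randomized. We fix $\gamma,\eta\in(0,1)$, set $d=\lfloor\gamma N\rfloor$ and $n=\lfloor\eta N\rfloor$, and let $N\to\infty$.

Throughout, $Z$ and $Z'$ are independent standard normal variables and $\varphi$ is the standard normal density in the relevant dimension. The mutual information and the minimum mean squared error of the scalar channel $\sqrt\lambda\,Y_1+Z$ are
$$\mathsf I(\lambda)=I(Y_1;\sqrt\lambda\,Y_1+Z),\qquad \mathrm{mmse}(\lambda)=1-\mathbb E\tanh(\lambda+\sqrt\lambda Z).$$
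It is known that $\mathsf I'=\mathrm{mmse}/2$ and that $-\mathrm{mmse}'$ is the mean squared posterior variance (Guo et al., 2005, 2011). For $\lambda>0$, it follows that
$$\mathrm{mmse}^2\le-\mathrm{mmse}'\le\mathrm{mmse},\qquad 1-\lambda\le\mathrm{mmse}(\lambda)<\frac1{1+\lambda}.\tag{1}$$
Lastly, we define four constants:
$$c=\frac{a(1-\gamma)}{a+\gamma},\qquad\bar\lambda=ac,\qquad\kappa=\frac{\gamma(1+a)^2}{a+\gamma},\qquad\theta=\frac{a(1+a)}{a+\gamma}.$$

## 3 Minimax error for semi-supervised classification

In Sec. 3.1 we state the main formula. Secs. 3.2 and 3.3 give its lower and upper halves, and Sec. 3.4 applies it to the value of unlabeled data. All proofs are in the Appendix.

### 3.1 An analytic expression for the minimax error

For $\lambda\in[0,a)$, define
$$F(\lambda)=\frac\gamma2\log\Big(1-\frac\lambda a\Big)+\frac{1-\gamma}2\log\Big(1+\frac\lambda c\Big)-(1-\eta)\,\mathsf I(\lambda).\tag{2}$$
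We write $F_\eta$ when the dependence on $\eta$ matters.

**Theorem 1 (Minimax error with unknown covariance).** *Let $a>0$ and $\gamma\in(0,1)$. For all but countably many $\eta\in(0,1)$, the function $F$ has a unique maximizer $\lambda^*$. Whenever the maximizer is unique,*
$$\lim_{N\to\infty}\mathcal R_N=\Phi\big(-\sqrt{\lambda^*}\big),$$
*and the worst-case error of Alg. 1 below converges to this limit.*

Theorem 1 says that learning the parameters has the same cost as reducing the separation from $a$ to $\lambda^*$. Differentiating (2) gives
$$2F'(\lambda)=\frac{\bar\lambda-\lambda}{(c+\lambda)(a-\lambda)}-(1-\eta)\,\mathrm{mmse}(\lambda).\tag{3}$$
Hence $F'(0)=\eta/2>0$ and $F'<0$ on $[\bar\lambda,a)$, so $0<\lambda^*<\bar\lambda$. Once the total sample size exceeds the dimension by a constant factor, any positive fraction of labels beats random guessing, even if $n$ is far below $d$.

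As $\gamma\to1$, we have $\bar\lambda\to0$ and the error tends to $1/2$. As $\eta\to1$, the error tends to $\Phi(-\sqrt{\bar\lambda})$, the known limit for Fisher's rule (Wang and Jiang, 2018, Theorem 2.3).

Expanding both sides verifies the identity
$$(c+\lambda)(a-\lambda)=(1+\lambda)(\bar\lambda-\lambda)+\kappa\lambda.\tag{4}$$
The critical points of $F$ are therefore the roots in $(0,\bar\lambda)$ of
$$A(\lambda)=\frac{\kappa\lambda}{\bar\lambda-\lambda},\qquad\text{where}\quad A(\lambda):=\frac1{(1-\eta)\,\mathrm{mmse}(\lambda)}-1-\lambda.\tag{5}$$

### 3.2 Bayes error when the covariance has one small eigenvalue

Let $s^2=(1-\gamma)/(1+a)$, draw $u$ uniformly from the unit sphere, and set
$$\mu_\pm=\pm s\sqrt a\,u,\qquad\Sigma=I_d-(1-s^2)uu^T.\tag{6}$$
This is a prior on $\Theta_a$. We denote the resulting joint law by $P$ and put $M_k=\mathbb E_P[Y_N\mid X,Y_{\le k}]$.

**Proposition 2 (Bayes error).** *Suppose $F$ has a unique maximizer $\lambda^*$ and $k/N\to\eta$. Then the Bayes error $(1-\mathbb E|M_k|)/2$ converges to $\Phi(-\sqrt{\lambda^*})$.*

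Proposition 2 gives the lower bound in Theorem 1. The covariances in (6) are rank-one perturbations of the identity with condition number $(1+a)/(1-\gamma)$. The lower bound therefore does not depend on matrices whose condition number grows with the dimension.

### 3.3 A matching affine-invariant rule

For $y\in\{\pm1\}^N$, let $R^2(y)$ be the coefficient of determination when $y$ is regressed on $X$ with an intercept. Let $f$ be the $\mathrm{Beta}(\frac d2,\frac{N-1-d}2)$ density, which is the law of $R^2(y)$ when $X$ is pure noise. We give each labeling the weight $w(y)=1/f(R^2(y))$, with $w(y)=1$ for the two constant vectors, and set $\hat P(y\mid X)=w(y)/\sum_{y'}w(y')$.

> **Algorithm 1: Voting over labelings.**
> **Require:** $X$ and $Y_{\le n}$.
> 1. Draw $k$ uniformly from $\{n-\lceil\sqrt N\rceil+1,\dots,n\}$.
> 2. Output the sign of $\sum y_N\,w(y)$, where the sum is over all $y$ with $y_{\le k}=Y_{\le k}$.

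**Proposition 3 (Log-loss regret).** *Under the prior (6),*
$$\mathbb E\log\frac{P(Y\mid X)}{\hat P(Y\mid X)}\le\log N+O(1).$$

A learner who knows the prior (6) thus saves only logarithmically many nats over all $N$ labels. Alg. 1 does not use $a$. It is also affine invariant, so its error under (6) equals its error at every point of $\Theta_a$.

### 3.4 Application to the value of unlabeled data

We now regard the limiting error as a function $\mathcal R(n/d,\,m/d)$. Its two partial derivatives measure the marginal contributions of a labeled and an unlabeled point.

**Corollary 4 (Value of an unlabeled point).** *If $\lambda^*$ is the unique maximizer and $F''(\lambda^*)<0$, then*
$$\frac{\partial\mathcal R/\partial(m/d)}{\partial\mathcal R/\partial(n/d)}=1-\frac{(\lambda^*+c)^2}{\lambda^*+c^2}\,\mathrm{mmse}(\lambda^*)\in(0,1).$$

As $\gamma\to0$, we have $c\to1$ and $\lambda^*\to a$, and the ratio becomes $1-(1+a)\,\mathrm{mmse}(a)$. This is the regime studied by O'Neill (1978). Corollary 4 extends the comparison to dimensions proportional to the sample size.

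**Corollary 5 (A discontinuous transition).** *For every $a>0$ there are $\delta,\rho_0>0$ with the following property. Fix the number of labels per dimension at $\rho\in(0,\rho_0)$, and let $\alpha>1$ be the total number of points per dimension, so that $\gamma=1/\alpha$ and $\eta=\rho/\alpha$. Then there is $\alpha_c\in(1,\infty)$ such that, for all but countably many $\alpha$,*
$$\lim\mathcal R_N\ge\Phi(-\sqrt{\delta/2})\ \text{ if }\alpha<\alpha_c,\qquad\lim\mathcal R_N\le\Phi(-\sqrt\delta)\ \text{ if }\alpha>\alpha_c.$$

Near $\alpha_c$, an arbitrarily small fraction of additional unlabeled data lowers the optimal error by a fixed amount. This does not happen when the covariance is known.

## 4 Efficient computation

Alg. 1 sums over exponentially many labelings, so we also give a fast iteration. It uses the value of $a$. Let $H$ be the orthogonal projection onto the span of the centered columns of $X$.

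> **Algorithm 2: Iterative regression on soft labels.**
> **Require:** $X$, $Y_{\le n}$, $a$, and a number of iterations $T\ge1$.
>
> Set $x^0=0\in\mathbb R^N$ and $\lambda_0=0$. For $t=0,\dots,T-1$:
> 1. Set $v_t=(1-\eta)\,\mathrm{mmse}(\lambda_t)$ and $p_t=1-(1+\lambda_t)v_t$.
> 2. Set $f^t_i=Y_i-v_tx^t_i$ for $i\le n$, and $f^t_i=\tanh(x^t_i)-v_tx^t_i$ for $i>n$.
> 3. Set $x^{t+1}=\dfrac{\theta}{p_t+\kappa v_t}(H-\gamma I_N)f^t$ and $\lambda_{t+1}=\dfrac{\bar\lambda\,p_t}{p_t+\kappa v_t}$.
>
> Output the sign of the last coordinate of the final iterate.

The cost is $O(Nd^2+TNd)$.

**Theorem 6 (Error of the iteration).**

*(i) The error of Alg. 2 is the same at every point of $\Theta_a$ and converges to $\Phi(-\sqrt{\lambda_T})$ as $N\to\infty$.*

*(ii) As $T\to\infty$, $\lambda_T$ increases to the smallest root of (5).*

*(iii) For all $a,\rho>0$ there is $\alpha_0$ such that, if $\gamma=1/\alpha$ and $\eta=\rho/\alpha$ with $\alpha\ge\alpha_0$, then (5) has exactly one root, and this root is $\lambda^*$.*

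Whenever the smallest root is $\lambda^*$, a number of iterations that does not depend on $N$ brings Alg. 2 arbitrarily close to the minimax error. By (iii), $\rho d$ labels and $O(d)$ unlabeled points suffice for this, however small $\rho$ is. For comparison, the efficient method of Davis et al. (2021), which uses no labels, needs about $d^2$ points.

## 5 Concluding remarks

We have found the limiting minimax error of semi-supervised Gaussian classification with unknown means and covariance, and with it the value of an unlabeled point. Our results cover two balanced classes and a positive fraction of labels. We do not determine the limit at the exceptional points where $F$ has several maximizers. When $\lambda^*$ exceeds the smallest root of (5), Alg. 2 with a fixed number of iterations is suboptimal, and we do not know whether any polynomial-time rule is minimax.

# Appendix

## A Proofs

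### A.1 Proof of Proposition 2

For a function $g$ on $\mathbb R$ and $q\in[0,1]$, write $g^q(x)=\mathbb E\,g(\sqrt q\,x+\sqrt{1-q}\,Z')$. Put $e(q)=\frac12(q+\log(1-q))$, and let $\mathsf H$ denote entropy.

We first quote Theorem 1 of Barbier et al. (2019) for a standard Gaussian prior and discrete outputs. For this prior, the inner infimum in their formula is $\inf_{r\ge0}\frac12(r-\log(1+r)-rq)=e(q)$.

**Lemma 7 (Barbier et al., 2019).** *Let $\pi_o:\mathbb R\to[0,1]$ be finitely many continuous functions with $\sum_o\pi_o=1$. Let $\beta,G_1,\dots,G_L$ be independent $\mathcal N(0,I_d)$ vectors. Given these, let $O_1,\dots,O_L$ be independent with $\mathbb P(O_i=o)=\pi_o(\beta^TG_i/\sqrt d)$. If $L/d\to\tau\in(0,\infty)$, then*
$$-\frac1d\mathsf H(O\mid G)\to\max_{0\le q<1}\{e(q)+\tau\Psi(q)\},\qquad\Psi(q)=\sum_o\mathbb E\big[\pi_o^q(Z)\log\pi_o^q(Z)\big].$$

In our model the inputs themselves depend on the hidden direction, so Lemma 7 does not apply directly. The next lemma reaches this case by rejection sampling.

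**Lemma 8.** *Let $g_w\ge0$ be finitely many bounded Lipschitz functions such that $p_w=\mathbb Eg_w(Z)$ is a probability vector. Let $u$ be uniform on the unit sphere. Given $u$, let $(X_i,W_i)$, $i\le N$, be independent with density $\varphi(x)g_w(u^Tx)$. If $d/N\to\gamma$, then*
$$\frac1N\mathrm{KL}\big(P_{X,W}\,\|\,(\varphi\otimes p)^{\otimes N}\big)\to\max_{0\le q<1}\{\gamma e(q)+D(q)\},\qquad D(q)=\sum_w\mathbb E\Big[g_w^q(Z)\log\frac{g_w^q(Z)}{p_w}\Big].$$

*Proof.* The divergence equals $ND(1)-I(u;X,W)$, so it suffices to find the limit of $I(u;X,W)/N$. Let $\bar g=\sum_wg_w$ and fix a small $\varepsilon>0$. Apply Lemma 7 with $L=\lceil N/\varepsilon\rceil$, with $\pi_w=\varepsilon g_w$, and with one additional output, "reject", of probability $1-\varepsilon\bar g$.

We may replace $\beta/\sqrt d$ by $u=\beta/\|\beta\|$. Indeed, the $\pi_o$ are Lipschitz, so the two versions of each output can be coupled to differ with probability $O(d^{-1/2})$. By Fano's inequality, $\mathsf H(O\mid G)$ then changes by $o(N)$.

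We have $\mathbb Eg_w^q(Z)=p_w$ for every $q$, and $(1-x)\log(1-x)=-x+O(x^2)$. Therefore
$$\Psi(q)-\Psi(1)=\varepsilon\,(D(q)-D(1))+O(\varepsilon^2)$$
uniformly in $q$. Since $I(u;G,O)=\mathsf H(O\mid G)+L\Psi(1)$, we obtain
$$\lim\frac1NI(u;G,O)=D(1)-\max_q\{\gamma e(q)+D(q)\}+O(\varepsilon).\tag{7}$$

The acceptance indicators are independent Bernoulli($\varepsilon$) variables and are independent of $u$. Given the indicators and $u$, all samples are independent. The accepted samples have density $\varphi(x)g_w(u^Tx)$. The rejected ones have density $\varphi(x)(1-\varepsilon\bar g(u^Tx))/(1-\varepsilon)$, whose $\chi^2$-divergence from $\varphi$ is $O(\varepsilon^2)$.

Mutual information is subadditive over conditionally independent observations. Hence the rejected samples add at most $O(L\varepsilon^2)=O(N\varepsilon)$ to the information about $u$, and each accepted sample adds at most $D(1)$. The number of accepted samples differs from $N$ by $O(\sqrt N)$ in mean. It follows that
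$$|I(u;G,O)-I(u;X,W)|=O(N\varepsilon+\sqrt N).$$
Combining this with (7) and letting $\varepsilon\to0$ proves the lemma. ∎

*Proof of Proposition 2.* **[Step 1]** We compute the information carried by noisy labels. Fix $\omega\in(0,1)$, and let $Y_i'$ be $Y_i$ flipped independently with probability $(1-\omega)/2$. Define
$$K(k,l)=I(X;\,Y_{\le k},Y'_{k+1},\dots,Y'_{k+l}),\qquad j(\lambda)=I(Y_1';\sqrt\lambda\,Y_1+Z).$$
We claim that if $k/N\to\eta'>0$ and $l/N\to t\ge0$ with $\eta'+t<1$, then
$$\frac1N\big(K(k,l)+\mathrm{KL}(P_X\|\varphi)\big)\to\max_\lambda\{F_{\eta'}(\lambda)+t\,j(\lambda)\}.\tag{8}$$

Let $W_i$ reveal $Y_i$ with probability $\eta'$, reveal $Y_i'$ with probability $t$, and reveal nothing otherwise. It also records which of the three cases occurred. Changing one case changes the information by at most $\log2$, so exchangeability gives $I(X;W)=K(k,l)+o(N)$. Moreover, $I(X;W)+\mathrm{KL}(P_X\|\varphi)$ is the divergence in Lemma 8.

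Under (6), $X_i$ is standard normal on $u^\perp$, and $U=u^TX_i$ is distributed as $s(\sqrt a\,Y_i+Z)$. Since $s<1$, the ratio of the $\mathcal N(\pm s\sqrt a,s^2)$ density to $\varphi$ is bounded and Lipschitz. Thus Lemma 8 applies.

Let $U_q=\sqrt q\,U+\sqrt{1-q}\,Z'$. By reversibility of the Ornstein–Uhlenbeck kernel, $(U_q,W_i)$ has density $\varphi\,g_w^q$. Given $Y_i$, the variable $U_q$ is normal with mean $s\sqrt{qa}\,Y_i$ and variance $\sigma^2=1-q+qs^2$. Put $\lambda=qas^2/\sigma^2$, which ranges over $[0,a)$ as $q$ ranges over $[0,1)$. Then
$$\begin{aligned}D(q)&=\mathbb E\,\mathrm{KL}(P_{U_q\mid Y_i}\|\varphi)-I(U_q;Y_i)+I(U_q;W_i)\\&=\tfrac12(\sigma^2+qas^2-1-\log\sigma^2)-(1-\eta')\,\mathsf I(\lambda)+t\,j(\lambda).\end{aligned}$$
Our choice of $s$ gives
$$\sigma^2+qas^2-1=-\gamma q,\qquad1-q=\sigma^2(1-\lambda/a),\qquad\sigma^{-2}=1+\lambda/c.$$
Hence $\gamma e(q)+D(q)=F_{\eta'}(\lambda)+t\,j(\lambda)$, which proves (8).

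**[Step 2]** Let $J_k=I(Y_N';X,Y_{\le k})$, which is nondecreasing in $k$. By the chain rule and the independence of the labels,
$$K(k,l)-K(k,0)=\sum_{i=1}^lI\big(Y'_{k+i};\,X,Y_{\le k},Y'_{k+1},\dots,Y'_{k+i-1}\big).$$
By exchangeability and data processing, each summand lies between $J_k$ and $J_{k+l}$. Therefore
$$\frac{K(k-l,l)-K(k-l,0)}l\le J_k\le\frac{K(k,l)-K(k,0)}l.$$
Take $k/N\to\eta$ and $l=\lfloor tN\rfloor$ with $t>0$ small. Let $\lambda_t^-$ maximize $F_{\eta-t}$, and let $\lambda_t^+$ maximize $F_\eta+tj$. By (8),
$$j(\lambda_t^-)\le\liminf J_k\le\limsup J_k\le j(\lambda_t^+).$$
Both perturbed functions converge uniformly to $F_\eta$ as $t\to0$. The function $F_\eta$ is continuous, tends to $-\infty$ at $a$, and has a unique maximizer. Hence $\lambda_t^\pm\to\lambda^*$, and $J_k\to j(\lambda^*)$.

**[Step 3]** Let $M=\tanh(\lambda^*Y_1+\sqrt{\lambda^*}Z)$ be the posterior mean in the scalar channel. The power series of the binary entropy gives
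$$J_k=\sum_{i\ge1}\frac{\omega^{2i}\,\mathbb EM_k^{2i}}{2i(2i-1)},\qquad j(\lambda^*)=\sum_{i\ge1}\frac{\omega^{2i}\,\mathbb EM^{2i}}{2i(2i-1)}.$$
Step 2 holds for every $\omega\in(0,1)$. Therefore every subsequential limit in law of $M_k^2\in[0,1]$ has the same moments as $M^2$, and so $\mathbb E|M_k|\to\mathbb E|M|$. Finally, $(1-\mathbb E|M|)/2$ is the Bayes error of the scalar channel, which is $\Phi(-\sqrt{\lambda^*})$. ∎

### A.2 Proof of Proposition 3

**[Step 1]** We construct a joint law whose posterior is $\hat P$. Let $\Pi$ be an $(N-1)\times N$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$. Put
$$\tilde X=\Pi X,\qquad\tilde y=\Pi y,\qquad\bar X=X^T\mathbf 1/\sqrt N.$$
Let $q_0$ be the probability density proportional to $\varphi(\tilde X)\det(\tilde X^T\tilde X)^{-1/2}$. It is well defined when $N-1>d$.

The density $q_0$ is invariant under left rotations, so under $q_0$ the statistic $R^2(y)$ has density $f$ for every nonconstant $y$. Consequently, $q_0w(y)$ is a probability density in $\tilde X$ for each $y$. Define
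$$Q(y,X)=2^{-N}q_0(\tilde X)\,w(y)\,\varphi(\bar X).$$
Then $Q(y\mid X)=\hat P(y\mid X)$, so the regret is at most $\mathrm{KL}(P_{Y,X}\|Q)$.

Write $B(y)=N-\|\tilde y\|^2=(\sum_iy_i)^2/N$, and note that $\mathbb EB(Y)=1$. Given $u$ and $Y=y$, the vector $\bar X$ is independent of $\tilde X$, and its divergence from $\varphi$ is $O(1+B(y))$. By the chain rule and convexity, it suffices to show that
$$\mathrm{KL}\big(P_{\tilde X\mid Y=y}\,\|\,q_0w(y)\big)\le\log N+O(1+B(y)).\tag{9}$$

**[Step 2]** We use the mixture of Kiefer and Schwartz (1965). For $\xi\in\mathbb R^d$, let $\Sigma_\xi=(I_d+\xi\xi^T)^{-1}$ and $b=\|\xi\|^2/(1+\|\xi\|^2)$. If the rows of $\tilde X$ are independent $\mathcal N(\sqrt\theta\,\tilde y_i\Sigma_\xi\xi,\ \Sigma_\xi)$, then $\tilde X$ has density
$$\varphi(\tilde X)\,(1+\|\xi\|^2)^{(N-1)/2}\exp\Big(-\tfrac12\|\tilde X\xi\|^2+\sqrt\theta\,\tilde y^T\tilde X\xi-\tfrac12\theta\|\tilde y\|^2b\Big).$$
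Give $\xi$ the density proportional to $(1+\|\xi\|^2)^{-(N-1)/2}e^{\theta\|\tilde y\|^2b/2}$. Its direction is uniform and independent of $b$, and $b$ has density
$$f_y(b)=f(b)\,e^{\theta\|\tilde y\|^2b/2}/C_y,$$
where $C_y$ is the normalizing constant. Let $P_b$ be the density of $\tilde X$ given $b$.

The integral over $\xi$ is Gaussian, and it is proportional to $q_0\,e^{\theta\|\tilde y\|^2R^2(y)/2}$. Since $R^2(y)$ has density $f$ under $q_0$, the normalizing constant is again $C_y$. Thus
$$\int_0^1P_b\,f_y(b)\,db=q_0\,w(y)\,f_y(R^2(y))\le q_0\,w(y)\,\sup f_y.\tag{10}$$
For constant $y$, the left side is $q_0$, and the final bound still holds because $\sup f_y\ge1$.

**[Step 3]** Let $b_0=1-s^2=(a+\gamma)/(1+a)$. Since $\theta b_0=a$, the density $P_{b_0}$ is exactly $P_{\tilde X\mid Y=y}$. For large $N$, the function $\log f_y$ is concave. Its derivative at $b_0$ is
$$\frac N2\Big(\frac\gamma{b_0}-\frac{1-\gamma}{1-b_0}+\theta\Big)+O(1+B(y)).$$
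The bracket equals $(1+a)-(1+a)=0$. Concavity therefore gives
$$\log\sup f_y\le\log f_y(b_0)+O(1+B(y)).$$
On $[b_0,b_0+1/N]$ the derivative of $\log f_y$ is $O(N)$, so $\log f_y\ge\log f_y(b_0)-O(1)$ there. Let $\bar P$ be the uniform average of $P_b$ over this interval. Then (10) yields
$$q_0w(y)\ge N^{-1}e^{-O(1+B(y))}\,\bar P.$$

Given the direction of $\xi$, the laws for different values of $b$ differ only along that direction. There, row $i$ is $\mathcal N(\tilde y_i\sqrt{\theta b(1-b)},\,1-b)$. By convexity, $\mathrm{KL}(P_{b_0}\|\bar P)=O(N\cdot N^{-2})$. This proves (9). ∎

### A.3 Proof of Theorem 1

**[Step 1]** The function $\mathsf I$ is strictly increasing. Hence, if $\eta<\eta'$, every maximizer of $F_\eta$ is at most every maximizer of $F_{\eta'}$. The open intervals between the smallest and the largest maximizer are therefore disjoint for different $\eta$, so only countably many are nonempty.

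**[Step 2]** The prior (6) is supported on $\Theta_a$. Proposition 2 with $k=n$ gives $\liminf\mathcal R_N\ge\Phi(-\sqrt{\lambda^*})$.

**[Step 3]** Let $\hat M_k$ be the mean of $y_N$ under $\hat P(\cdot\mid X)$ conditioned on $y_{\le k}=Y_{\le k}$. Alg. 1 outputs the sign of $\hat M_k$.

By the chain rule, the regret in Proposition 3 is a sum over $k=0,\dots,N-1$. Its $k$-th term is the expected divergence between the two conditional laws of $Y_{k+1}$ given $(X,Y_{\le k})$. Both $P$ and $\hat P$ are symmetric in the points, so we may replace $Y_{k+1}$ by $Y_N$. Pinsker's inequality then gives
$$\sum_{k=0}^{N-1}\mathbb E(M_k-\hat M_k)^2\le2\log N+O(1).$$

Under $P$, the error of $\mathrm{sign}(\hat M_k)$ exceeds $(1-\mathbb E|M_k|)/2$ by at most $\mathbb E|M_k-\hat M_k|$. Averaged over the $\lceil\sqrt N\rceil$ values of $k$ in Alg. 1, this excess is $O(N^{-1/4}\sqrt{\log N})$. The Bayes error is monotone in $k$, and by Proposition 2 it tends to $\Phi(-\sqrt{\lambda^*})$ at both ends of this range. Hence the error of Alg. 1 under $P$ has the same limit.

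Invertible affine maps of the inputs leave every $R^2(y)$ unchanged and act transitively on $\Theta_a$. The error of Alg. 1 is therefore constant on $\Theta_a$, and it equals its error under $P$. ∎

### A.4 Proof of Corollary 4

Treat $d$, $n$ and $m$ as real variables, with $d$ fixed and $N=n+m$. Then $c=a(N-d)/(aN+d)$, and
$$S:=2NF'(\lambda)=\frac{N-d}{c+\lambda}-\frac d{a-\lambda}-m\,\mathrm{mmse}(\lambda).$$
Since $(N-d)\,\partial c/\partial N=c(1-c)$, we have
$$\frac{\partial S}{\partial n}=\frac{\lambda+c^2}{(\lambda+c)^2},\qquad\frac{\partial S}{\partial m}=\frac{\lambda+c^2}{(\lambda+c)^2}-\mathrm{mmse}(\lambda).\tag{11}$$
The Cauchy–Schwarz inequality gives $(\lambda+c)^2\le(\lambda+c^2)(1+\lambda)$. By (1), both derivatives are therefore positive for $\lambda>0$.

A unique nondegenerate maximizer remains unique under small changes of $(n,m)$. By the implicit function theorem, its partial derivatives are proportional to those in (11). Taking their ratio proves the claim. ∎

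### A.5 Proof of Corollary 5

Let $F_0$ denote (2) with $\eta=0$. Then $0\le F-F_0\le\eta\log2\le\rho$.

**[Step 1]** We show that $F_0$ is strictly decreasing on $[0,\gamma/2]\cap[0,a)$. For $\lambda\ge\bar\lambda$, this is immediate from (3). For $0<\lambda<\bar\lambda$ with $\lambda\le\gamma/2$, the identity (4), the inequality $\kappa/\bar\lambda>\gamma$, and (1) give
$$\frac{\bar\lambda-\lambda}{(c+\lambda)(a-\lambda)}<\frac1{1+(1+\gamma)\lambda}\le1-\lambda\le\mathrm{mmse}(\lambda).$$

**[Step 2]** As $\gamma\to0$, the value $F_0(a/2)$ tends to $\frac12\log(1+a/2)-\mathsf I(a/2)$, which is positive by (1). Choose $\gamma_1<\min(a,1)$ at which $F_0(a/2)>0$, and put $\delta=\gamma_1/2$. Choose $\gamma_2\in(\gamma_1,1)$ at which $\bar\lambda<\delta/2$.

By Step 1 and compactness, $F_0$ is bounded above by a negative constant for $\lambda\in[\delta/2,\delta]$ and $\gamma\in[\gamma_1,\gamma_2]$. Since $F(0)=0$, the following hold for all sufficiently small $\rho$.

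- For $\gamma\in[\gamma_1,\gamma_2]$, no maximizer of $F$ lies in $[\delta/2,\delta]$.
- At $\gamma_1$, every maximizer exceeds $\delta$, because $F\le\rho<F(a/2)$ on $[0,\delta]$.
- At $\gamma_2$, every maximizer is below $\bar\lambda<\delta/2$.

**[Step 3]** By (11), $\partial S/\partial m>0$ for $\lambda>0$. As in Step 1 of A.3, the maximizers are therefore nondecreasing in $\alpha$ and unique for all but countably many $\alpha$. By Step 2, they pass from below $\delta/2$ to above $\delta$ at a single value $\alpha_c\in[1/\gamma_2,1/\gamma_1]$. Theorem 1 concludes the proof. ∎

### A.6 Proof of Theorem 6

**[Step 1]** The matrix $H$ is affine invariant, so the error is constant on $\Theta_a$. We may therefore assume that the first column of $X$ is $z=\sqrt a\,Y+g$, where $g$ and the other columns are independent standard normal vectors.

Let $E=\{\mathbf 1,z\}^\perp$. Then $H$ is the projection onto the centered version of $z$ plus a projection $H'$. Given $(Y,z)$, the latter is a uniformly random projection of rank $d-1$ in $E$. Let $f^t_\perp$ be the projection of $f^t$ onto $E$, and put $r^t=(H'-\gamma I_N)f^t_\perp$. Let $\ell$ be the indicator vector of the labeled points.

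We say that a tuple of vectors converges if the empirical law of its $N$ rows converges in the 2-Wasserstein distance, in probability. Limiting variables are denoted by the same letters as the vectors. Remainders written as $o(\sqrt N)$ are in Euclidean norm and in probability. We prove the following by induction on $t$.

- **(a)** The tuple $(Y,\ell,g,r^0,\dots,r^{t-1})$ converges. In the limit, $(r^0,\dots,r^{t-1})$ is a centered Gaussian vector independent of $(Y,\ell,g)$. Its covariance is nonsingular and satisfies $\mathbb E[r^ir^j]=\gamma(1-\gamma)\mathbb E[f^i_\perp f^j_\perp]$.
- **(b)** Jointly with this tuple, each $x^i$ with $1\le i\le t$ converges to $\lambda_iY$ plus a linear combination of $g$ and $r^{i-1}$. This combination has variance $\lambda_i$, and the coefficient of $r^{i-1}$ is nonzero.

For $t=0$, this is the law of large numbers.

**[Step 2]** Assume (a) and (b) at $t$. For $i\le t$, the vector $f^i$ is a coordinatewise Lipschitz function of $(x^i,Y,\ell)$, so it converges as well. In the limit, $\tanh(x^i)$ is the posterior mean of $Y$ given $x^i$. Using this fact and Stein's lemma, we get
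$$\mathbb Ef^i=0,\qquad\mathbb E\frac{\partial f^i}{\partial x^i}=0,\qquad\mathbb E[f^iY]=p_i,\qquad\mathbb E(f^i)^2=p_i(p_i+v_i).$$
Here $p_i>0$ by (1). The second identity and Stein's lemma show that $f^i$ is uncorrelated with $g,r^0,\dots,r^{t-1}$. Hence the limit of $f^i_\perp$ is $f^i-\frac{\sqrt a\,p_i}{1+a}z$. It is uncorrelated with $r^0,\dots,r^{t-1}$, and
$$\mathbb E(f^i_\perp)^2=p_iv_i+\frac{p_i^2}{1+a}.\tag{12}$$

**[Step 3]** Let $V$ be the span of $f^i_\perp$ and $r^i$ for $i<t$. It is invariant under $H'$, because $H'$ is a projection. Condition on $(Y,z)$ and $r^0,\dots,r^{t-1}$. This determines $f^t$ and the action of $H'$ on $V$. By rotation invariance, the restriction of $H'$ to $E\cap V^\perp$ is a uniformly random projection of rank $d-O(t+1)$.

By (a) and Step 2, the Gram matrix of the vectors spanning $V$, divided by $N$, has a nonsingular block-diagonal limit. Therefore
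$$f^t_\perp=\sum_{i<t}\beta_if^i_\perp+h+o(\sqrt N),$$
where $h$ is the component in $E\cap V^\perp$ and the $\beta_i$ are the regression coefficients of the limiting variables. Moreover, $\|h\|^2/N$ tends to the residual variance $\nu^2$ of this regression.

We check that $\nu>0$. For $t=0$ this follows from (12). For $t\ge1$, the variable $r^{t-1}$ has a nondegenerate Gaussian component that is independent of $(z,f^0,\dots,f^{t-1})$. By (b), $f^t$ depends on this component, since $f^t=Y-v_tx^t$ when $\ell=1$.

For a uniformly random projection of this rank,
$$H'h=\gamma h+\sqrt{\gamma(1-\gamma)}\,\|h\|\,u'+o(\sqrt N),$$
where $u'$ is a uniform unit vector in $E\cap V^\perp\cap h^\perp$. This subspace has bounded codimension, so $\sqrt N u'=\zeta+o(\sqrt N)$ for a standard normal vector $\zeta$ independent of the past. Hence
$$r^t=\sum_{i<t}\beta_ir^i+\sqrt{\gamma(1-\gamma)}\,\nu\,\zeta+o(\sqrt N),$$
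which gives (a) at $t+1$.

**[Step 4]** By Step 2,
$$(H-\gamma I_N)f^t=\frac{(1-\gamma)\sqrt a\,p_t}{1+a}\,z+r^t+o(\sqrt N).$$
The coefficient of $Y$ is $(1-\gamma)ap_t/(1+a)$. By (12), the Gaussian part has variance
$$\frac{(1-\gamma)^2ap_t^2}{(1+a)^2}+\gamma(1-\gamma)\Big(p_tv_t+\frac{p_t^2}{1+a}\Big)=\frac{(1-\gamma)(a+\gamma)}{(1+a)^2}\,p_t(p_t+\kappa v_t).$$
After we multiply the vector by $\theta/(p_t+\kappa v_t)$, the coefficient and the variance both equal $\lambda_{t+1}$. This gives (b) at $t+1$ and completes the induction.

It follows that the fraction of unlabeled points with the wrong final sign tends to $\Phi(-\sqrt{\lambda_T})$. The unlabeled points are exchangeable, so the error on the test point has the same limit. This proves (i).

**[Step 5]** Since $p_t/v_t=A(\lambda_t)$, we have
$$\lambda_{t+1}=\frac{\bar\lambda\,A(\lambda_t)}{A(\lambda_t)+\kappa}.$$
By (1), $A$ is nondecreasing, and $A(0)=\eta/(1-\eta)>0$. The sequence therefore increases to the smallest fixed point of this map, which is the smallest root of (5). This proves (ii).

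**[Step 6]** Fix $a$ and $\rho$, and let $\gamma\to0$ with $\eta=\rho\gamma$. Then $\bar\lambda\to a$ and $\kappa=O(\gamma)$, while $A\ge\rho\gamma$. Hence, for small $\gamma$, every root of (5) is at least some $\delta'>0$ that depends only on $a$ and $\rho$.

On $(0,\bar\lambda)$, define
$$\psi(\lambda)=\frac{\bar\lambda-\lambda}{a-\lambda},\qquad\Lambda(\lambda)=\frac{\psi(\lambda)}{(c+\lambda)\,\mathrm{mmse}(\lambda)}.$$
By (3), the roots are the solutions of $\Lambda=1-\eta$. Since $c<1$, at any root we have
$$\psi\le\max_{\delta'\le\lambda\le a}(1+\lambda)\,\mathrm{mmse}(\lambda)<1.$$
Using $-\mathrm{mmse}'\le\mathrm{mmse}$, we also have
$$(\log\Lambda)'\le1-\frac1{\bar\lambda-\lambda}+\frac1{a-\lambda}=1-\frac{(1-\psi)^2}{\psi\,(a-\bar\lambda)}.$$
Because $a-\bar\lambda\to0$, this is negative at every root once $\gamma$ is small. Thus $\Lambda$ can meet the level $1-\eta$ only by crossing it downward, so it meets it at most once. Every maximizer of $F$ is a root, which proves (iii). ∎
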